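# LEARNING TO LOCALIZE FROM SOLVED TASKS: MINIMAX LEARNING CURVES FOR A CHANGE BETWEEN I.I.D. SEGMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In-context change-point localization uses $k$ solved sequences to find the change in a new one. Existing guarantees assume finitely many identifiable change mechanisms and do not say how many solved tasks are necessary. We study this question uniformly over task distributions, for sequences of length $T$ with one interior change between i.i.d. segments. For any family of mechanisms, let $m\ge1$ be the number of solved tasks needed to solve three quarters of new tasks at radius $r$. When prompts may mix mechanisms, the minimax probability of an unsolved task from a given mechanism has order $\min\{1,m/(k+1)\}$, where the upper bound uses radius $O(r)$ and length $O(T+r\log^2(k+2))$. For changes of size $\delta$ in the mean of a binary criterion from a class of VC dimension $d$, we show that $m\asymp d/(T\delta^2)$ at the oracle radius when this ratio is large, and that $m=0$ when it is small. For $K$ arbitrary localizable mechanisms, we obtain an adaptation cost of order $r\log K/((k+1)T)$ without identifiability. Finally, choosing the criterion from the context alone can lose a factor $T\delta^2$, and encoding the query separately from the context can require exponentially many bits. The results are statistical and make no claim of computational efficiency.

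## 1 INTRODUCTION

An analyst who must locate a change in a new sequence has often seen related sequences before. Those cases may reveal which feature of the data changes, and hence which statistic to use. Anonymous (2026) formalized this as *In-Context Change-Point Localization* (ICCP) and bounded its risk for finitely many mechanisms with well-separated task distributions. In that analysis, the context identifies the mechanism and the query supplies the location. A basic question remains: how many solved tasks does localization need, and how much does each one contribute?

Standard learning theory counts a solved task as one example. For a family of complexity $d$, this suggests a failure probability of order $d/k$. We show that, with i.i.d. segments and an interior change, a sequence of length $T$ can be made to count as about $T/r$ examples. Here $r$ is the error attainable when the mechanism is known.

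The reason is that the two ends of the query lie on known sides of the change. The query can therefore help to choose a criterion and then check it. A useless criterion fits one sequence with probability about $e^{-T/r}$. A family of complexity $d$ can produce such a coincidence on only about $dr/T$ sequences at once, and by symmetry the query is rarely among them.

Within this model, our main contributions are:

1. We determine the minimax learning curve of **every family of mechanisms**, for prompts that may contain irrelevant tasks. It has order $\min\{1,m/(k+1)\}$ for a single integer $m$, up to constant factors in radius and length when $T\gtrsim r\log^2(k+2)$ (Theorem 4.1).
2. We bound the cost of adaptation for $K$ arbitrary localizable mechanisms (Theorem 4.2). For **every VC class** of criteria, we give bounds at the oracle radius that match up to constants and an exponentially small term (Theorem 4.3). We also find the minimax squared error for halfspaces, and the exact threshold at which the worst class of $K$ criteria begins to need context.
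3. We prove limits on two natural designs: selecting a criterion from the context alone, and encoding the query without access to the context, as the ICCP architecture does (Theorems 5.1 and 5.2).

Section 3 sets up the problem, Section 4 states the risk bounds, and Section 5 treats the two restricted designs. All proofs are in the appendices.

## 2 Related Work

**Change-point analysis.** Li et al. (2024) learn change-point tests from labeled sequences, counting each sequence as one example. Kanrar et al. (2025) train a classifier on the two ends of a single sequence, a device we also use. Hore & Ramdas (2026) build distribution-free confidence sets from arbitrary scores. Our concern is the minimax value of other sequences for localizing a new one.

**Meta-learning.** Classical bounds improve with the total sample size on the training tasks, but retain a term of order $k^{-1/2}$ on new tasks (Baxter, 2000; Maurer et al., 2016). Task-diversity assumptions remove that term (Tripuraneni et al., 2020). We make no such assumption. Instead we place the new task among the training tasks, as in the reduction of Aliakbarpour et al. (2024).

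Our basic procedure is closest to collaborative PAC learning, which repeatedly fits the tasks not yet served and removes those that pass a test (Blum et al., 2017; Qiao, 2018). Those algorithms draw new samples in each round. We reuse one sample, with a holdout argument in the spirit of Dwork et al. (2015), and thereby avoid logarithmic factors. Theorem 4.1 also uses boosting by filtering (Schapire, 1990) and the device of running a learner on many candidate samples (Hopkins et al., 2022).

**In-context learning.** Bai et al. (2023) study in-context algorithm selection, and Dudley et al. (2026) study a regime change inside one prompt. Jeon et al. (2024) obtain bounds that decay with the total number of tokens, for Bayesian log loss under a correct prior. The closest work is Anonymous (2026), which builds on Wakayama & Suzuki (2026). Its identification error decays exponentially in $k$, at a rate set by the separation between task distributions. Our bounds need no separation, cover infinite families, and come with lower bounds. That work also treats pretraining and within-sequence dependence, which we do not.

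## 3 In-Context Change-Point Localization Framework

### 3.1 Task and Prompt Formulation

Fix $\kappa\in(0,1/2)$ and let $\mathcal T_T=\{\lceil\kappa T\rceil,\dots,\lfloor(1-\kappa)T\rfloor\}$. Positive constants $c,C$ depend only on $\kappa$ and may differ between occurrences. Observations take values in a standard Borel space $\mathcal X$.

**Definition 3.1** (Tasks and prompts)**.** A *task* is a triple $(P,Q,\tau)$ of two distributions on $\mathcal X$ and a location $\tau\in\mathcal T_T$. It generates independent observations $X_1,\dots,X_T$, with law $P$ up to time $\tau$ and law $Q$ afterwards.

A *prompt* is generated by drawing $k+1$ tasks independently from an unknown distribution $\mathcal D$. The context $\mathcal C_k$ contains the first $k$ sequences and their change points. The last sequence is the query, and $(P,Q,\tau)$ without an index denotes its task.

The first and last $\lceil\kappa T\rceil$ observations of a sequence are its *ends*. The rest is its *middle*.

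**Definition 3.2** (Mechanisms)**.** A *mechanism* is a measurable set $\mathcal F$ of pairs $(P,Q)$. The predictor knows a family $\mathfrak F$ of mechanisms. A task distribution is *shared* if its pairs lie almost surely in one mechanism.

Shared distributions correspond to the model of Anonymous (2026), conditional on the latent type. Our main example comes from a class $\mathcal H$ of *criteria* $h:\mathcal X\to\{0,1\}$, which defines the mechanisms

$$\mathcal F_{h,\delta}=\{(P,Q):|Qh-Ph|\ge\delta\},\qquad h\in\mathcal H .$$

Here $Ph=\int h\,dP$. Tasks in $\mathcal F_{h,\delta}$ may differ in their baseline, in the sign of the change, and in every other respect. For measurability, we assume that every $h\in\mathcal H$ is a pointwise limit of members of a fixed countable subclass. Halfspaces have this property.

### 3.2 Risk

A predictor $\widehat\tau$ is a function of the context, the query and an independent random seed. Following Anonymous (2026), we use the normalized squared risk $R_k=\mathbb E(\widehat\tau-\tau)^2/T^2$. We also use a risk that isolates failures of adaptation.

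**Definition 3.3** (Unsolved tasks)**.** Given the context and the seed, a predictor *solves* a pair $(P,Q)$ at radius $r$ if, for every $\tau\in\mathcal T_T$, a query generated by $(P,Q,\tau)$ has $|\widehat\tau-\tau|>r$ with probability at most $1/4$. Define

$$U_k(T,r)=\inf_{\widehat\tau}\ \sup_{\mathcal F\in\mathfrak F}\ \sup_{\mathcal D}\ \Pr\{(P,Q)\in\mathcal F\text{ and }(P,Q)\text{ is not solved}\}.$$

Let $U^\circ_k(T,r)$ be the same quantity with $\mathcal D$ concentrated on $\mathcal F$. The *task number* of the family is

$$m(T,r)=\min\{k\ge0:U_k^\circ(T,r)<1/4\}.$$

Clearly $U_k^\circ\le U_k$. In $U_k$, most solved tasks may be irrelevant to the query, and the predictor is not told which. For an integer $r\ge1$, we call $(T,r)$ *admissible* if $\mathcal T_T$ contains two points $2r+1$ apart. Otherwise a constant guess is always within $r$ of the change.

## 4 Risk Analysis for In-Context Change-Point Localization

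### 4.1 Arbitrary Families of Mechanisms

**Theorem 4.1** (Learning curve of an arbitrary family)**.** *Let $\mathfrak F$ be any family, let $(T,r)$ be admissible, and suppose that $m=m(T,r)$ satisfies $1\le m<\infty$. For every $k\ge0$ and every $T'\ge C\{T+r\log^2(k+2)\}$,*

$$U_k(T,r)\ge\frac1{64}\min\Big\{1,\frac m{k+1}\Big\},\qquad U_k(T',Cr)\le\frac{Cm}{k+1}. \tag{1}$$

*If some pair belongs to every mechanism, the lower bound also holds for $U_k^\circ(T,r)$.*

Constant success on shared prompts therefore implies the rate $m/k$ on arbitrary prompts, with no logarithmic loss in the rate. If a mechanism accounts for a fraction $\alpha$ of the tasks, its conditional failure probability is $O(m/(\alpha k))$. This is the bound one would get if the irrelevant tasks had been removed in advance.

### 4.2 Finitely Many Mechanisms without Identifiability

**Theorem 4.2** (Adaptation to $K$ mechanisms)**.** *Let $(T_0,r)$ be admissible. Suppose that for each $i\le K$, a deterministic context-free localizer solves every pair in $\mathcal F_i$ at length $T_0$ and radius $r$. For $T\ge CT_0$, put*

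$$a_k=\frac{3}{k+1}\Big\lfloor\frac{Cr\log K}{T}\Big\rfloor .$$

*There is a predictor, built from these localizers alone, such that for every $\mathcal D$, $i$ and $x>0$,*

$$\Pr\{(P,Q)\in\mathcal F_i,\ |\widehat\tau-\tau|>x\}\le a_k+Ce^{-cT/T_0}+Ce^{-cx/r}, \tag{2}$$

$$\Pr\{(P,Q)\in\mathcal F_i\text{ is not solved at radius }Cr\}\le 8a_k+Ce^{-cT/r}. \tag{3}$$

The term $a_k$ is zero when $r\log K$ is a small multiple of $T$. For example, suppose the mechanisms are $K$ fixed sets of pairs, each with minimax normalized risk tending to zero. The hypothesis then holds for some $(T_0,r)$, and (2) gives $R_0=O(T^{-2})$ for every shared distribution. In this case consistent localization needs neither identifiability nor context.

### 4.3 Classes of Criteria

An oracle that knows $h$ localizes every change in $\mathcal F_{h,\delta}$ at a radius of order $\delta^{-2}$. The VC dimension determines how much context is needed to reach that radius.

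**Theorem 4.3** (VC dimension determines the number of solved tasks)**.** *Let $\mathcal H$ have VC dimension $d<\infty$.*

*(a) There is a predictor such that, for every $\mathcal D$, $h\in\mathcal H$, $\delta\in(0,1]$ and $x\in(0,T]$,*

$$\Pr\{|Qh-Ph|\ge\delta,\ |\widehat\tau-\tau|>x\}\le\frac3{k+1}\Big\lfloor\frac{Cd}{T\delta^2}\Big\rfloor+Ce^{-cx\delta^2}. \tag{4}$$

*(b) Let $\delta\le1/2$, $\rho\ge C$ and $r=\lceil\rho/\delta^2\rceil$, and suppose that $(T,r)$ is admissible. For the family $\{\mathcal F_{h,\delta}:h\in\mathcal H\}$,*

$$\frac1{50}\min\Big\{1,\frac1{k+1}\Big\lfloor\frac{cd}{\rho T\delta^2}\Big\rfloor\Big\}\le U_k^\circ(T,r)\le U_k(T,r)\le\frac{24}{k+1}\Big\lfloor\frac{Cd}{T\delta^2}\Big\rfloor+Ce^{-cT\delta^2}. \tag{5}$$

*Moreover, $\lfloor cd/(\rho T\delta^2)\rfloor\le m(T,r)\le192\lfloor Cd/(T\delta^2)\rfloor$.*

Both sides of (5) use the same length and radius, and the predictor does not need to know $\delta$. For fixed $\rho$ there are two regimes:

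- If $d\le cT\delta^2$, the query alone gives an exponentially small unsolved probability.
- If $d$ is a large multiple of $T\delta^2$, then order $d/(\varepsilon T\delta^2)$ solved tasks are necessary and sufficient for unsolved probability $\varepsilon$, throughout the range $Ce^{-cT\delta^2}\le\varepsilon\le c$.

For halfspaces, which respond to Gaussian changes in mean, variance and correlation, the same quantity governs the squared risk.

**Corollary 4.4** (Minimax squared risk for halfspaces)**.** *Let $\mathcal H$ be the halfspaces of $\mathbb R^d$, let $\delta\le1/26$, and suppose that $n=T\delta^2\ge C$. With the supremum over shared distributions,*

$$c\Big[\min\Big\{1,\frac{\lfloor cd/n\rfloor}{k+1}\Big\}+\frac1{n^2}\Big]\le\inf_{\widehat\tau}\sup_{\mathcal D}R_k\le C\Big[\min\Big\{1,\frac{\lfloor Cd/n\rfloor}{k+1}\Big\}+\frac1{n^2}\Big]. \tag{6}$$

The lower bound uses only $K=2^d$ halfspaces, each localizable with $T_0\asymp r\asymp\delta^{-2}$. The order of $a_k$ in (2) therefore cannot be improved in general.

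### 4.4 The Exact Threshold

For finite classes we can identify the constant inside the floor. Let $\mathsf h$ be the binary entropy in nats, and define

$$J_a(p_0,p_1)=\mathsf h\big(ap_0+(1-a)p_1\big)-a\,\mathsf h(p_0)-(1-a)\,\mathsf h(p_1),\qquad J=\min_{|p_0-p_1|\ge\delta}J_\kappa(p_0,p_1).$$

**Theorem 4.5** (Exact threshold)**.** *Fix $k\ge0$ and $\delta\in(0,1)$. Let $T\to\infty$ with $r\to\infty$, $r=o(T)$ and $\log K/(TJ)\to\lambda$, where $\lambda>0$ is not an integer. Allow the $k+1$ tasks to have any exchangeable joint law under which all pairs lie in one $\mathcal F_{h,\delta}$. Then*

$$\sup_{\mathcal X,\ |\mathcal H|=K}\ \inf_{\widehat\tau}\ \sup_{h,\ \mathrm{law}}\ \Pr\{|\widehat\tau-\tau|>r\}\longrightarrow\min\Big\{1,\frac{\lfloor\lambda\rfloor}{k+1}\Big\}. \tag{7}$$

*For i.i.d. tasks, the limit superior is at most this value, and the limit inferior is at least $\max_{w\in[0,1]}w\Pr\{\mathrm{Bin}(k,w)<\lfloor\lambda\rfloor\}$.*

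In the worst case, each sequence thus supplies $TJ$ nats about the mechanism. In both models, no context is needed for $\lambda<1$, and no fixed number of solved tasks gives a vanishing error probability for $\lambda>1$.

## 5 Limits of Separating the Context from the Query

The predictor of Theorem 4.3 lets the query take part in choosing a criterion. On a query from $\mathcal F_{h,\delta}$, it finds one whose mean changes by at least $\delta/10$, except with probability $O(d/((k+1)T\delta^2)+e^{-cT\delta^2})$. The factor $T\delta^2$ is lost if the choice is made before the query is seen.

**Theorem 5.1** (Selection from the context alone)**.** *Let $\mathcal H$ have VC dimension $d$ and let $\delta\le1/2$. Consider any rule that maps the context to a list of $L$ functions $f:\mathcal X\to[0,1]$. For every $T$ with $\mathcal T_T\neq\emptyset$, there is a shared distribution under which, with probability at least*

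$$\frac18\min\Big\{1,\frac1{k+1}\Big\lfloor\frac{cd}{\log(2L)}\Big\rfloor\Big\},$$

*every listed function has $|Qf-Pf|<\delta/10$ on the query.*

The architecture of Anonymous (2026) separates the two inputs in the opposite way. It compresses the query into a vector in $\mathbb R^{d_s}$ before consulting the context.

**Theorem 5.2** (Separate encoding of the query)**.** *Let $\mathcal H$ be the coordinate functions on $\{0,1\}^K$, let $\delta\le1/2$, and let $T\ge C$. There are shared distributions $\mathcal D_1,\dots,\mathcal D_K$ with the following property. Suppose that a predictor sees the query only through a fixed function with at most $2^B$ values, where*

$$B\le cKe^{-8T\delta^2}. \tag{8}$$

*Then its risk $R_k$, averaged over these distributions, is at least $c$ for every $k$.*

*The same conclusion holds for a query code in $[-1,1]^{d_s}$ if $\widehat\tau/T$ is $\alpha$-Hölder in the code, with constant $\Lambda$ in the supremum norm and $\alpha\in(0,1]$, and (8) holds with $B=Cd_s\log(2+\Lambda)/\alpha$.*

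For example, take $K=\lceil e^{9T\delta^2}\rceil$ and let $k$ and $T\delta^2$ tend to infinity. Theorem 4.3 gives $R_k\to0$. A separately encoded query needs at least $ce^{T\delta^2}$ bits to achieve this, whatever the amount of context or pretraining.

## 6 Conclusion

For one interior change between i.i.d. segments, a single task number governs the minimax learning curve, up to the changes of radius and length in Theorem 4.1. For VC classes at the oracle radius, this number is the dimension divided by the information in one sequence, up to constants and rounding. Attaining it in general requires the query and the context to interact. Our predictors use exhaustive search, and we have not shown that a pretrained Transformer learns to imitate them. Efficient versions and dependent observations remain open.

---

**Appendix organization.** Appendix A develops the selection procedure. Appendices B and C prove the upper and lower bounds of Sections 4.1–4.3. Appendix D proves the exact threshold, and Appendix E proves the results of Section 5.

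## A Joint Selection of Classifiers

### A.1 The Selection Procedure

Fix $M$ pairs $(P_j,Q_j)$. Task $j$ has a training sample and a validation sample, each consisting of $N$ draws from $P_j\otimes Q_j$. All samples are independent.

Let $\mathcal G$ be a countable, enumerated set of candidates. Candidate $g$ offers task $j$ the binary classifiers $\phi_{g,j,1},\dots,\phi_{g,j,L}$. Their *advantages* are

$$\mu_{g,j,v}=Q_j\phi_{g,j,v}-P_j\phi_{g,j,v}.$$

Write $\widehat\mu$ and $\widetilde\mu$ for the training and validation estimates. Assume that $V\ge0$ satisfies

$$\mathbb E\sup_{g}\sum_{j\in S}(\widehat\mu_{g,j,v_j}-\mu_{g,j,v_j})\le\sqrt{V|S|/N} \tag{9}$$

for every set $S$ of tasks and every choice of indices $v_j$.

For a level $\gamma>0$, put

$$n=N\gamma^2,\qquad s=1+\big\lfloor\max\{4V/n,\ Me^{-n/32}\}\big\rfloor .$$

Call $g$ *strong* for task $j$ if $\max_v\mu_{g,j,v}\ge5\gamma$, and *promising* for task $j$ if $\max_v\widehat\mu_{g,j,v}\ge4\gamma$. All tasks start active. Repeat the following for at most $\lceil M/s\rceil$ rounds.

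1. Take the first candidate $g$ that is promising for at least $3s-2$ active tasks. Stop if there is none.
2. Each active task $j$ with $\widetilde\mu_{g,j,v}\ge2\gamma$ for some $v$ receives the first such classifier and becomes inactive.

The procedure treats the tasks symmetrically.

**Lemma A.1** (Joint selection)**.** *Suppose that $n\ge32$ and $L\le e^{n/32}$.*

*(i) Each task receives a classifier of advantage below $\gamma$ with probability at most $Ce^{-n/32}$.*

*(ii) For each $g$, the expected number of tasks for which $g$ is strong but which receive no classifier is at most $3\lfloor4V/n\rfloor+CMe^{-n/32}$.*

*Proof.* **Step 1: No candidate overfits $s$ tasks.** Fix a set $S$ of size $s$ and indices $(v_j)$, and let $Z$ be the supremum in (9). Since $s\ge4V/n$, we have $\mathbb EZ\le s\gamma/2$. Each of the $sN$ draws changes $Z$ by at most $2/N$. The bounded-differences inequality gives $\Pr(Z\ge s\gamma)\le e^{-sn/8}$.

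There are at most $(eML/s)^s\le e^{s(1+n/16)}$ choices of $S$ and $(v_j)$. Hence the following event $\mathcal E$ has probability at least $1-e^{1-n/16}$: every $g$ is promising for at most $s-1$ tasks with $\max_v\mu_{g,j,v}<3\gamma$.

**Step 2: Validation samples can be reused.** Consider the modified run in which task $j$ refuses every offer. Its sequence of candidates does not depend on the validation sample of task $j$. It also agrees with the actual sequence up to and including the round in which $j$ becomes inactive.

Call $j$ *unlucky* if $|\widetilde\mu_{g,j,v}-\mu_{g,j,v}|>\gamma$ for some $v$ and some candidate $g$ in this modified run. By Hoeffding's inequality,

$$\Pr(j\text{ is unlucky})\le2\lceil M/s\rceil Le^{-n/2}\le4e^{-7n/16}.$$

A task that is not unlucky accepts only classifiers of advantage at least $\gamma$. This proves (i). By Markov's inequality, the event $\mathcal E'$ that at most $s-1$ tasks are unlucky has probability at least $1-4e^{-13n/32}$.

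**Step 3: Progress.** Work on $\mathcal E\cap\mathcal E'$. In each executed round, the candidate is promising for at least $3s-2$ active tasks. At most $s-1$ of these have true advantage below $3\gamma$, and at most $s-1$ are unlucky. At least $s$ tasks therefore become inactive.

So either the procedure stops for lack of a candidate, or no active task remains. In both cases, every $g$ is promising for at most $3(s-1)$ tasks that are active at the end.

A fixed candidate that is strong for a task fails to be promising for it with probability at most $e^{-n/2}$. The expectation in (ii) is thus at most

$$3(s-1)+Me^{-n/2}+M\Pr\{(\mathcal E\cap\mathcal E')^c\}.$$

Since $s-1\le\lfloor4V/n\rfloor+Me^{-n/32}$, this proves (ii). □

### A.2 From a Classifier to a Location

**Lemma A.2** (Cumulative sums)**.** *Let $\theta,\beta\in[0,1]$, and let $Y_1,\dots,Y_\ell$ be independent binary variables. Suppose that, for some $t\in\{0,\dots,\ell\}$, we have $\mathbb EY_i\le\theta-\beta$ for $i\le t$ and $\mathbb EY_i\ge\theta+\beta$ for $i\ge t+2$. Any minimizer $\widehat t$ of $u\mapsto\sum_{i\le u}(Y_i-\theta)$ satisfies*

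$$\Pr(|\widehat t-t|>x)\le Ce^{-2\beta^2x}.$$

*Proof.* Sum $\theta-Y_i$ leftwards from $t$, or $Y_i-\theta$ rightwards from $t+2$. In either case the partial sums $W_u$ have independent increments with mean at least $\beta$ and range one. By Hoeffding's lemma, $\exp(-4\beta W_u+2\beta^2u)$ is a supermartingale. If $|\widehat t-t|>x$, then in one of the two directions $W_u\le1$ for some $u\ge x-1$. The maximal inequality for nonnegative supermartingales gives the claim. □

We use the lemma as follows. Given a classifier $\phi$ of advantage at least $a$, let $\theta$ be its average over a third, *calibration* sample of $N$ draws from each of $P$ and $Q$. Except with probability $2e^{-Na^2/4}$, this is within $a/4$ of $(P\phi+Q\phi)/2$. Lemma A.2 then applies to the values of $\phi$ on the middle of the query, with $\beta=a/4$. If the query receives no classifier, we output $\lceil\kappa T\rceil$.

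## B Upper Bounds

### B.1 Classes of Criteria

*Proof of the upper bounds in Theorem 4.3.* From the ends of each of the $M=k+1$ sequences, form training, validation and calibration samples of size $N=\lfloor\kappa T/3\rfloor$. The candidates are the members of the countable subclass of $\mathcal H$. Each offers the $L=2$ classifiers $h$ and $1-h$.

For any points $x_1,\dots,x_\ell$ and independent random signs $\epsilon_i$,

$$\mathbb E\sup_{h\in\mathcal H}\sum_{i\le\ell}\epsilon_ih(x_i)\le C\sqrt{d\ell}$$

(Vershynin, 2018, Section 8.3). Symmetrization needs only independence, so (9) holds conditionally on the tasks with $V=Cd$. Every $h\in\mathcal H$ agrees with some candidate on the training data. The proof of Lemma A.1(ii) therefore applies to every $h\in\mathcal H$.

Run the procedure at each level $\gamma\in\{1,1/2,1/4,\dots\}$ with $N\gamma^2\ge32$. Keep the classifier from the largest level at which the query receives one, and localize as in Section A.2.

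Fix $h$ and $\delta$. We may assume $T\delta^2\ge C$, since otherwise (4) is trivial. One of the levels then satisfies $\gamma\in(\delta/10,\delta/5]$. At this level, $h$ is strong for every task in $\mathcal F_{h,\delta}$.

The tasks are exchangeable and the procedure is symmetric. The probability that the query lies in $\mathcal F_{h,\delta}$ and receives nothing at level $\gamma$ is therefore at most the bound in Lemma A.1(ii) divided by $k+1$. Summing Lemma A.1(i) over the levels at least $\gamma$ gives $Ce^{-cT\delta^2}$.

Let $\mathcal B$ be the event that the query does not end with a classifier of advantage at least $\delta/10$, or that calibration fails. We have shown that

$$\Pr\{(P,Q)\in\mathcal F_{h,\delta},\ \mathcal B\}\le\frac3{k+1}\Big\lfloor\frac{Cd}{T\delta^2}\Big\rfloor+Ce^{-cT\delta^2}. \tag{10}$$

Given the tasks, the middle of the query is independent of all data used so far. Lemma A.2 now proves (4).

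The law of the query's ends does not depend on $\tau$. For every $\tau$, the conditional probability of an error larger than $r=\lceil\rho/\delta^2\rceil$ is therefore at most

$$\Pr(\mathcal B\mid\mathcal C_k,P,Q)+Ce^{-c\rho}.$$

For large $\rho$, an unsolved pair must have $\Pr(\mathcal B\mid\mathcal C_k,P,Q)>1/8$. Markov's inequality and (10) give the upper bound in (5).

Admissibility implies $T\delta^2\ge\rho$, so the exponential term in (5) is at most $1/8$. Taking $k=192\lfloor Cd/(T\delta^2)\rfloor$ gives the upper bound on $m(T,r)$. □

### B.2 Finitely Many Mechanisms

*Proof of Theorem 4.2.* **Step 1: Localizers give block classifiers.** Put $b=2r+1$ and $t_0=\lceil\kappa T_0\rceil$. A *reference* consists of $t_0$ observations from $P$ and $T_0-t_0-b$ observations from $Q$. To classify a block of $b$ observations, insert it between the two parts of a reference and run localizer $i$. Output 1 if the estimate is at most $t_0+r$.

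A block from $Q^b$ puts the change at $t_0$, and a block from $P^b$ puts it at $t_0+b$. Both locations lie in $\mathcal T_{T_0}$. If $(P,Q)\in\mathcal F_i$, the advantage of the classifier, averaged over the reference, is thus at least $1/2$. An advantage never exceeds one, so it is at least $1/4$ with probability at least $1/3$.

**Step 2: Joint selection.** From the ends of each sequence, form $L=\lfloor\kappa T/(2T_0)\rfloor$ references and three samples of $N=\lfloor\kappa T/(6b)\rfloor$ pairs of blocks, all disjoint. Candidate $i$ offers each task the $L$ classifiers built from localizer $i$ and that task's references.

Condition on the tasks and references. The maximal inequality for $K$ sub-Gaussian variables gives (9) with $V=2\log K$. Run the procedure with $\gamma=1/20$. The conditions of Lemma A.1 hold for $T\ge CT_0$, because $L\le T/b$ and $n\asymp T/b$.

Let $\mathcal B_i$ be the event that candidate $i$ is strong for the query, but the query does not receive a classifier of advantage at least $\gamma$ or calibration fails. Lemma A.1 and exchangeability give

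$$\Pr(\mathcal B_i)\le a_k+Ce^{-cT/r}.$$

**Step 3: Localization.** Cut the middle of the query into blocks of length $b$, discarding any remainder, and apply Lemma A.2. At most one block straddles the change. For $(P,Q)\in\mathcal F_i$ and every $\tau$, the conditional probability of an error larger than $x$ is at most

$$(2/3)^L+\Pr(\mathcal B_i\mid\mathcal C_k,P,Q)+Ce^{-cx/r}.$$

Averaging proves (2). For $x=Cr$, the first and last terms sum to at most $1/8$. Markov's inequality then proves (3). □

### B.3 Arbitrary Families

*Proof of the upper bound in Theorem 4.1.* We may assume $k\ge8m$. Let $A$ be a predictor that uses $m$ solved tasks of length $T$ and has unsolved probability at most $1/4$ for every shared distribution.

**Step 1: The predictor.** From the ends of each of the first $\lfloor k/2\rfloor$ context sequences, assemble a solved task of length $T$ with change point $\lceil\kappa T\rceil$. For every subset $S$ of $m$ such tasks, give $A$ those tasks in their original order, together with an independent seed. This produces a localizer $A_S$. Let $\mathcal F_S$ be the set of pairs it solves at radius $r$.

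There are at most $k^m$ such localizers. Combine them by Theorem 4.2, using the remaining context tasks and the query. Conditionally on the first half of the tasks, their data and the seeds, (3) gives, for every $S$,

$$\Pr\{(P,Q)\in\mathcal F_S\text{ is not solved at radius }Cr\}\le\frac{Crm\log k}{kT'}+Ce^{-cT'/r}. \tag{11}$$

**Step 2: A few sets $\mathcal F_S$ nearly cover any mechanism.** This step is used only in the analysis. Fix $\mathcal F$ and $\mathcal D$, and let $R\ge1$ be the largest integer with $m2^{R+1}\le k/2$. Within the first half of the context, take disjoint batches of sizes $m2^\ell$ for $\ell=1,\dots,R$.

Set $G_0=\mathcal F$. If batch $\ell$ contains at least $m$ tasks with pairs in $G_{\ell-1}$, let $S_\ell$ be the first $m$ of them and set $G_\ell=G_{\ell-1}\setminus\mathcal F_{S_\ell}$. Otherwise set $G_\ell=G_{\ell-1}$. Let $u_\ell$ be the probability under $\mathcal D$ that a pair lies in $G_\ell$.

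Condition on the earlier batches and on which tasks of batch $\ell$ lie in $G_{\ell-1}$. The pairs in $S_\ell$ are then i.i.d. from $\mathcal D(\cdot\mid G_{\ell-1})$, which is shared. The guarantee for $A$ gives

$$\mathbb E[u_\ell\mid\text{past}]\le\frac{u_{\ell-1}}4+u_{\ell-1}\Pr\{\mathrm{Bin}(m2^\ell,u_{\ell-1})<m\}.$$

For $Z\sim\mathrm{Bin}(n+1,u)$,

$$u\Pr\{\mathrm{Bin}(n,u)<m\}=\frac{\mathbb E[Z\mathbf 1\{Z\le m\}]}{n+1}\le\frac m{n+1}.$$

Hence $\mathbb Eu_\ell\le\mathbb Eu_{\ell-1}/4+2^{-\ell}$. Induction gives $\mathbb Eu_R\le2^{1-R}\le16m/k$.

**Step 3: Conclusion.** The mechanism $\mathcal F$ is covered by $G_R$ and at most $R\le\log_2k$ sets $\mathcal F_{S_\ell}$. By (11), its unsolved probability is at most

$$\frac{16m}k+C\log k\Big(\frac{rm\log k}{kT'}+e^{-cT'/r}\Big).$$

This is at most $Cm/(k+1)$ when $T'\ge Cr\log^2(k+2)$. □

## C Lower Bounds

### C.1 Arbitrary Families

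*Proof of the lower bound in Theorem 4.1.* Put $w=\frac18\min\{1,m/(k+1)\}$, and suppose that some predictor has worst-case unsolved probability below $w/8$. We build a predictor that uses only $m-1$ solved tasks.

Using the seed, mark each of $k$ context positions independently with probability $w$. Fill the marked positions with real solved tasks and the others with sequences simulated from one fixed task. Then run the assumed predictor. The real tasks run out with probability at most $kw/m\le1/8$.

Let $\mathcal D$ be shared. With an unlimited supply of real tasks, the simulated context would be i.i.d. from a mixture that gives weight $w$ to $\mathcal D$. A query from $\mathcal D$ would then be unsolved with probability below $1/8$, uniformly in $\mathcal D$. Thus $U^\circ_{m-1}(T,r)<1/4$, contradicting the definition of $m$.

If the fixed task belongs to every mechanism, the mixture is itself shared. The same argument then applies to $U_k^\circ$. □

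### C.2 A Rare Hard Task

The next lemma adapts the rare-example method of Ehrenfeucht et al. (1989).

**Lemma C.1.** *Let $\sigma$ be a random index. Suppose that for each $\sigma$, some mechanism contains both a "hard" pair $(P,Q_\sigma)$ and an "easy" pair that does not depend on $\sigma$. Fix $t_0<t_1$ in $\mathcal T_T$ and $\ell\ge1$. Consider at most $\ell-1$ hard solved tasks, with arbitrary change points, and a hard query. Assume that their joint laws for $\tau=t_0$ and $\tau=t_1$, averaged over $\sigma$, are always within total variation $1/10$.*

*Put $w=\frac1{10}\min\{1,\ell/(k+1)\}$. Then the minimax squared risk over shared distributions is at least $w(t_1-t_0)^2/(10T^2)$. If $t_1-t_0>2r$, then also $U_k^\circ(T,r)\ge w/5$ and $m(T,r)\ge\ell$.*

*Proof.* Let $\mathcal D_\sigma$ choose the hard pair with probability $w$ and the easy pair otherwise, with $\tau$ uniform on $\{t_0,t_1\}$. The context contains at least $\ell$ hard tasks with probability at most $1/10$. Given a hard query, the two prompt laws are therefore within total variation $1/5$.

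Every predictor then errs by at least $(t_1-t_0)/2$ with conditional probability at least $2/5$. This gives the squared-risk bound. If $t_1-t_0>2r$, a solved pair has such an error with probability at most $1/4$. A hard query is thus unsolved with probability at least $(2/5-1/4)/(3/4)=1/5$.

For $k\le\ell-1$, use only hard tasks. The error probability is at least $9/20$, so the unsolved probability is at least $4/15>1/4$. Hence $m(T,r)\ge\ell$. □

### C.3 Every VC Class

*Proof of the lower bounds in Theorem 4.3.* Let $\ell=\lfloor cd/(\rho T\delta^2)\rfloor$, and assume $\ell\ge1$. Since $T\delta^2\ge\rho$, the dimension $d$ is then large, and $q=\lfloor d/2\rfloor-1\ge d/4$.

Take $2q+2$ shattered points. Point masses at two of them form the easy pair. Index the others by $(i,y)\in\{1,\dots,q\}\times\{\pm1\}$. For $\sigma$ uniform on $\{\pm1\}^q$, define

$$P(i,y)=\frac1{2q},\qquad Q_\sigma(i,y)=\frac{1+2\delta\sigma_iy}{2q}. \tag{12}$$

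Some $h_\sigma\in\mathcal H$ separates the two easy points and equals $\mathbf 1\{y=\sigma_i\}$ on the others. Both pairs lie in $\mathcal F_{h_\sigma,\delta}$.

Take $t_1-t_0=b=2r+1\le3\rho/\delta^2$. The two prompt laws differ only in whether one block has law $P^b$ or $Q_\sigma^b$. This is a likelihood-free testing problem in the sense of Gerber & Polyanskiy (2024).

The remaining data $Z$ contain at most $\ell T$ draws from $Q_\sigma$. Given $Z$, the coordinates of $\sigma$ are independent, with means $\nu_i$. By Pinsker's inequality,

$$\mathbb E\sum_i\nu_i^2\le2I(\sigma;Z)\le2\ell T\,\chi^2(Q_\sigma\|P)=8\ell T\delta^2 .$$

Let $\sigma,\sigma'$ be independent posterior draws and put $\beta=4\delta^2b/q$. Using $\mathrm{KL}\le\log(1+\chi^2)$ conditionally on $Z$, and then Hoeffding's lemma, the divergence between the two prompt laws is at most

$$\mathbb E\log\mathbb E\Big[\Big(1+\frac{4\delta^2\langle\sigma,\sigma'\rangle}q\Big)^b\,\Big|\,Z\Big]\le\beta\,\mathbb E\sum_i\nu_i^2+\frac{q\beta^2}2\le\frac{40\,\ell Tb\delta^4}q .$$

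For small $c$ this is at most $1/50$, so the total variation is at most $1/10$. Apply Lemma C.1. □

### C.4 Halfspaces

*Proof of Corollary 4.4.* Halfspaces have VC dimension $d+1$. Integrating (4) against $2x\,dx/T^2$ gives the upper bound.

For the lower bound, let $\theta=13\delta\le1/2$, and let $v$ be uniform on $\{\pm d^{-1/2}\}^d$. Take the hard pair

$$P=\mathcal N(0,I),\qquad Q_v=\mathcal N(0,I+\theta vv^\top),$$

and the criterion $h_v(x)=\mathbf 1\{v^\top x>1\}$. With $\varphi$ the standard normal density,

$$Q_vh_v-Ph_v\ge\varphi(1)\{1-(1+\theta)^{-1/2}\}\ge\varphi(1)\theta/3\ge\delta .$$

The easy pair consists of the point mass at the origin and $\mathcal N(0,I)$. It lies in every $\mathcal F_{h_v,\delta}$.

We use the standard second-moment calculation for a spiked covariance (Berthet & Rigollet, 2013). Gaussian integration gives

$$\int\frac{dQ_v\,dQ_{v'}}{dP}=(1-\theta^2\langle v,v'\rangle^2)^{-1/2}\le e^{\theta^2\langle v,v'\rangle^2}. \tag{13}$$

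For independent $v$ and $v'$, the inner product is sub-Gaussian with variance proxy $1/d$. Take $\ell=\lfloor cd/n\rfloor$, and suppose $\ell\ge1$. For any change points, the $\chi^2$ divergence of at most $\ell$ hard sequences from pure $\mathcal N(0,I)$ noise is at most

$$\mathbb Ee^{\ell T\theta^2\langle v,v'\rangle^2}-1\le(1-2\ell T\theta^2/d)^{-1/2}-1\le1/100 .$$

Each prompt law is thus within total variation $1/20$ of pure noise. Lemma C.1, with $t_0,t_1$ the endpoints of $\mathcal T_T$, gives the first term in (6).

For the second term, fix $v$ and take two locations $\lceil\theta^{-2}\rceil$ apart. By (13), their $\chi^2$ divergence is bounded by a constant. The two-point bound gives risk at least $c/(T\theta^2)^2\ge c/n^2$. □

## D The Exact Threshold

*Proof of Theorem 4.5.* **Step 1: Selection.** For the upper bound, assume $\lfloor\lambda\rfloor\le k$, since otherwise it is trivial. Choose a large integer $A$ and a small $\eta>0$ such that

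$$(\lfloor\lambda\rfloor+1)(1-1/A)(J-3\eta)>\lambda J. \tag{14}$$

Hold out every $A$th observation of each sequence, leaving $T_1\sim(1-1/A)T$ observations. Say that $h$ *passes* on a sequence if, for some split $t$ of the retained observations, its two empirical means satisfy $J_{t/T_1}(\widehat p_0,\widehat p_1)\ge J-\eta$. Let $\widehat h$ be the first criterion that passes on all $k+1$ sequences, or the first criterion if none does.

The function $J_a(p_0,p_1)$ is continuous and is concave in $a$. It is therefore at least $J$ when $a\in[\kappa,1-\kappa]$ and $|p_0-p_1|\ge\delta$. The true criterion passes on all sequences with probability tending to one, uniformly over the tasks.

**Step 2: Few accidental passes.** Suppose that $|Qh-Ph|\le\eta$ on some task, and put $\bar p=(Ph+\eta)/(1+2\eta)$. The probability of each binary string of values of $h$ is at most $(1+2\eta)^{T_1}$ times its probability under i.i.d. $\mathrm{Ber}(\bar p)$ sampling.

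Under that i.i.d. law, given empirical means at a given split have probability at most

$$\exp\{-t\,\mathrm{kl}(\widehat p_0\|\bar p)-(T_1-t)\,\mathrm{kl}(\widehat p_1\|\bar p)\}\le\exp\{-T_1J_{t/T_1}(\widehat p_0,\widehat p_1)\},$$

where $\mathrm{kl}$ is the binary relative entropy. So $h$ passes on this task with probability at most $(T+1)^3e^{-T_1(J-3\eta)}$.

Take a union bound over the $K$ criteria and all sets of $\lfloor\lambda\rfloor+1$ tasks. By (14), with probability tending to one, at most $\lfloor\lambda\rfloor$ tasks have $|Q_j\widehat h-P_j\widehat h|\le\eta$. By exchangeability, the query is among them with probability at most $\lfloor\lambda\rfloor/(k+1)+o(1)$.

Otherwise, apply Theorem 4.3(a) to the held-out part of the query, with no context, the single criterion $\widehat h$, and $\kappa/2$ in place of $\kappa$. The error is bounded in probability, uniformly over the tasks. Since $r\to\infty$, the upper bound follows.

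**Step 3: Hard tasks.** Let $\mathcal H$ be the coordinates of $\{0,1\}^K$. Let $(p_0,p_1)$ attain $J$, and put $\bar p=\kappa p_0+(1-\kappa)p_1\in(0,1)$. Draw an index $I$ uniformly.

In a hard task the coordinates are independent. Coordinate $I$ changes from $\mathrm{Ber}(p_0)$ to $\mathrm{Ber}(p_1)$, and the others remain $\mathrm{Ber}(\bar p)$. In an easy task, every coordinate changes from 0 to 1. All change points are independent and uniform on the integers in $[\kappa T,(\kappa+\eta')T]$, for a small $\eta'>0$. Make a uniformly chosen set of $\ell=\min\{\lfloor\lambda\rfloor,k+1\}$ tasks hard.

**Step 4: The hard tasks look like noise.** We use Wyner's (1975) soft-covering argument. Condition on the positions and change points of the hard tasks. Their likelihood ratio against pure $\mathrm{Ber}(\bar p)$ noise is $K^{-1}\sum_i\Lambda_i$, where under noise the $\Lambda_i$ are i.i.d. with mean one.

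Let $\Pr_i$ denote the law given $I=i$. Under $\Pr_i$, the law of large numbers gives $\log\Lambda_i\le\ell T\{J+O(\eta')\}+o_P(T)$. Since $\ell<\lambda$, we can choose $\eta'$ and $\zeta>0$ so that $\Pr_i(\Lambda_i>K^{1-\zeta})\to0$. Truncating at $K^{1-\zeta}$ and bounding the variance gives, under noise,

$$\mathbb E\Big|\frac1K\sum_i\Lambda_i-1\Big|\le K^{-\zeta/2}+2\Pr\nolimits_1(\Lambda_1>K^{1-\zeta})\longrightarrow0,$$

uniformly over the change points.

The location of a hard query is therefore asymptotically independent of the prompt. Since $r=o(T)$, it is missed with probability tending to one. The query is hard with probability $\ell/(k+1)$, which proves (7).

For i.i.d. tasks, make each task hard with probability $w$. The same argument applies whenever the query is hard and fewer than $\lfloor\lambda\rfloor$ context tasks are hard. □

## E Restricted Predictors

*Proof of Theorem 5.1.* Put $q=\lceil200\log(4L)\rceil$ and $G=\lfloor cd/\log(2L)\rfloor$, and assume $G\ge1$. For small $c$, we have $2Gq+2\le d$.

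On a shattered set, place the easy pair of Section C.3 and $G$ disjoint copies of (12), with independent sign vectors. One mechanism contains all these pairs. Give each copy probability $w=1/(2\max\{G,k+1\})$, and give the remaining probability to the easy pair.

The query comes from a copy absent from the context with probability $Gw(1-w)^k\ge Gw/2$. Its signs are then independent of the list. For each listed $f$,

$$Q_\sigma f-Pf=\frac\delta q\sum_i\sigma_i\{f(i,1)-f(i,-1)\}.$$

By Hoeffding's inequality, some listed function reaches $\delta/10$ in absolute value with probability at most $2Le^{-q/200}\le1/2$. Averaged over the signs, the failure probability is thus at least $Gw/4$, which is the stated bound. Some choice of signs attains at least this average. □

*Proof of Theorem 5.2.* Let $P$ be uniform on $\{0,1\}^K$. Let $Q_i$ be the product law that differs from $P$ only in giving coordinate $i$ the mean $1/2+\delta$. Under $\mathcal D_i$, the pair is $(P,Q_i)$ and $\tau$ is uniform on the two endpoints of $\mathcal T_T$.

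Let $W$ be the code of the query, and let $X^i$ be its $i$th coordinate sequence. Under the no-change law $P^T$, the sequences $X^i$ are independent. Hence

$$\sum_iI(W;X^i)\le B\log2 .$$

The likelihood ratio $Z$ of the task $(P,Q_i,\tau)$ against $P^T$ depends only on $X^i$, and $\mathbb EZ^2\le e^{4T\delta^2}$. For any event $E$ determined by $W$ and any $A>0$, Pinsker's inequality gives, under $P^T$,

$$\mathbb E[Z\mathbf 1_E]\le\mathbb E[\min(Z,A)\mathbf 1_E]+\frac{\mathbb EZ^2}A\le\Pr(E)+A\sqrt{I(W;X^i)/2}+\frac{e^{4T\delta^2}}A .$$

Take $A=20e^{4T\delta^2}$ and average over $i$. By (8), the average total variation between the law of $W$ under $(P,Q_i,\tau)$ and under $P^T$ is at most

$$20e^{4T\delta^2}\sqrt{B/K}+1/20\le1/10 .$$

The laws of $W$ at the two locations are therefore within $1/5$ on average. Under $\mathcal D_i$, the context is independent of the query and its change point. Even a decoder that knows $i$ thus errs by at least half the width of $\mathcal T_T$ with average probability at least $2/5$. Its average risk is at least a constant $c_0>0$.

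For a real-valued code, round each coordinate to a grid of mesh $\{c_0/(4(1+\Lambda))\}^{1/\alpha}$. This uses at most $Cd_s\log(2+\Lambda)/\alpha$ bits and changes $\widehat\tau/T$ by at most $c_0/4$. Clipping $\widehat\tau/T$ to $[0,1]$ cannot increase the risk, and after clipping the rounding changes the risk by at most $c_0/2$. The original predictor therefore has average risk at least $c_0/2$. □
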